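\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\theta\vartheta
\let\phi\varphi
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\ds}{\partial_\sigma}
\newcommand{\J}{\mathcal J}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\umin}{u_{\min}}
\newcommand{\umax}{u_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{A critical length in the control of a phase field system\\
with a possibly singular potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

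\begin{document}
\maketitle

\begin{abstract}
We consider the three-dimensional Caginalp system with equal diffusion
coefficients, latent heat coefficient $\ell$, a regular or logarithmic potential
and bounded heat sources. We show that it has a critical length $2\pi/\ell$,
which does not depend on the potential. For short times, and between points
joined by a segment inside the body, heating raises the order parameter at
distances below $2\pi/\ell$ and lowers it at distances between $2\pi/\ell$ and
$4\pi/\ell$. Extra heat can be supplied in an interior ball of radius larger than
$2\pi/\ell$ with no effect outside it, and this is impossible in a compact set
containing no ball of radius $2\pi/\ell$. We apply these facts to the interface
location problem of Colli, Gilardi, Marinoschi and Rocca. An example with a
short time horizon and a locally flat initial phase shows that their smoothed
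problems need not approximate the original one, either in value or in optimal
controls. In the example, the gap in value occurs for heaters of radius below
$2\pi/\ell$ and disappears above that radius. For convex bodies, compactly
supported smoothings and nondegenerate final interfaces, we also prove that
optimal controls end in alternating layers of thickness $2\pi/\ell$.

\medskip\noindent
{\bf Key words:} Phase field system, singular potentials, comparison principle,
optimal control, bang-bang controls, discontinuous cost functional.

\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 80A22, 35K55, 35B51, 49J20, 49K20.
\end{abstract}

\section{Introduction}

The subject of this paper is the controlled Caginalp system
(see \cite{Cag,BS})
\begin{equation}\label{cag}
\dt\theta-\Delta\theta+\ell\,\dt\phi=mu,\qquad
\dt\phi-\Delta\phi+\mathcal W'(\phi)=\ell\theta
\qquad\text{in }Q:=(0,T)\times\Omega .
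\end{equation}
Here $\Omega\subset\R^3$ is the body, $\theta$ the relative temperature, $\phi$
the order parameter and $\ell>0$ the latent heat coefficient. The function
$m=m(x)\ge0$ describes the heater, and $u$ is the control. The double-well
potentials we have in mind are
\begin{equation}\label{pot}
\tfrac14(r^2-1)^2\qquad\text{and}\qquad
(1+r)\ln(1+r)+(1-r)\ln(1-r)-cr^2\quad(c>1).
\end{equation}
The boundary and initial conditions are
\begin{equation}\label{bc}
\theta=\partial_n\phi=0\ \text{ on }(0,T)\times\Gamma,\qquad
\theta(0)=\theta_0,\quad\phi(0)=\phi_0,
\end{equation}
where $\Gamma:=\partial\Omega$.

Colli, Gilardi, Marinoschi and Rocca \cite{CGMR} proposed to bring the diffuse
interface $E_\eps(\phi):=\{(t,x)\in Q:|\phi(t,x)|\le\eps\}$ close to a given
measurable set $E\subset Q$. This means minimizing
\begin{equation}\label{J0}
\J_0(u):=\frac12\int_Q\bigl(\chi_{[-\eps,\eps]}(\phi)-\chi_E\bigr)^2
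=\frac12\,|E_\eps(\phi)\mathbin{\triangle}E|
\end{equation}
over a box $\Uad:=\{u\in L^\infty(Q):\umin\le u\le\umax\}$, where
$\umin\le\umax$ are bounded functions. Since the integrand is discontinuous,
they study instead
\begin{equation}\label{J}
\J(u):=\frac12\int_Q\bigl(g(\phi)-\chi_E\bigr)^2
\end{equation}
with a continuous function $g$, for instance
\begin{equation}\label{glambda}
g(r)=\frac{\lambda}{((r^2-\eps^2)^+)^2+\lambda},\qquad\lambda>0\text{ small}.
\end{equation}
(They also allow a temperature tracking term, which we omit.) They prove that
$\J$ has a minimizer and that, for $g\in C^1$, a minimizer equals $\umin$ or
$\umax$ according to the sign of an adjoint variable.

Two improvements suggest themselves: to recover the original problem by letting
$\lambda\to0$, and to determine the sign of the adjoint variable. We show that
the first is impossible in general, and we obtain the second near the final time
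in a class of problems. Both results come from one property of \eqref{cag}: for
short times, the response of $\phi$ to heat released at distance $r$ is
modulated by the factor $\sin(\ell r/2)$, whatever the potential. Our results,
all for bounded controls, are as follows.

\begin{itemize}
\item \emph{Comparison.} Consider two compact sets joined by segments inside
$\Omega$. For short times, heating one of them raises $\phi$ in the other if all
mutual distances are less than $2\pi/\ell$. It lowers $\phi$ if they lie between
$2\pi/\ell$ and $4\pi/\ell$, and so on (Theorem~\ref{Response} and
Corollary~\ref{Comparison}).

\item \emph{Hidden heating.} In an interior ball of radius larger than
$2\pi/\ell$ on which $m$ is bounded away from zero, one can supply extra heat up
to the final time without changing the state outside the ball. By heating alone
one can even reproduce, outside the ball, the exact effect of any sufficiently
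weak cooling applied in a smaller cylinder. In a compact subset of $\Omega$
containing no ball of radius $2\pi/\ell$, no heating can be hidden
(Theorem~\ref{Hidden}). Here $T$ is arbitrary.

\item \emph{Layers.} Let $\Omega$ be convex, let $g$ decrease to zero at a finite
value, and assume a nondegeneracy condition on the final interface and the
target. Then, near the final time and where $m>0$, an optimal control
alternates between its two bounds in layers of thickness $2\pi/\ell$ parallel to
the interface (Theorem~\ref{Layers}).

\item \emph{Failure of the smoothing.} We give an example with a spherical heater
of any radius $R<2\pi/\ell$, a small $T$, a nonconstant $\umin$ and an initial
phase equal to $\eps$ on a small ball. In it, $\J_0$ has a minimizer whose
interface contains $E$, with an excess that can be made an arbitrarily small
fraction of $|E|$. Yet, for all small $\lambda$, every minimizer of $\J$ has an
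interface \emph{disjoint} from $E$. For a second target, no limit point of
minimizers of $\J$ minimizes $\J_0$. The same happens for every even continuous
approximation of $\chi_{[-\eps,\eps]}$ that takes values in $[0,1]$ and is
monotone in $|r|$. If $R>2\pi/\ell$, the optimal values in this example do
converge to $\inf\J_0$ (Theorem~\ref{Gap}).
\end{itemize}

The equality of the two diffusion coefficients, which is part of the model in
\cite{CGMR}, is essential to our proofs. We do not treat the double obstacle
potential or a radius exactly equal to $2\pi/\ell$.

Optimal control of \eqref{cag} goes back to \cite{HJ}. The analysis of
\cite{CGMR} has been carried over to conserved dynamics \cite{CGMR2} and to
thermal memory \cite{CSS,CGSS}. Other ways of prescribing a phase or a transition
region are studied in \cite{Barbu,BCGMR,CMR}. For one-sided constraints on the
control or the state, positive minimal control times are known for heat
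equations \cite{LTZ,PZ} and for linear reaction-diffusion systems \cite{LM}. The
closest analogues of our comparison result that we know of are the maximum
principles of \cite{dFM,Sweers} for noncooperative elliptic systems, which hold
under restrictions on the coupling. To our knowledge, the critical length and
its consequences are new. Two tools are borrowed. The Gaussian weight in
Section~\ref{STATE} is the classical one of Aronson and of the Davies--Gaffney
estimate \cite{Aronson,Davies}. In Section~\ref{MAP} we compute the temperature
and the source from a prescribed phase, a device familiar from controllability
by one force \cite{GBPG}.

Section~\ref{STATEMENT} contains the assumptions and the precise statements. The
response formula is proved in Section~\ref{STATE} and the result on hidden
heating in Section~\ref{MAP}. Section~\ref{OPT} deals with the layers, and
Section~\ref{COST} with the example.

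\section{Statement of the problem and results}\label{STATEMENT}

The functions $\ell^{-1}\theta(t/\ell^2,x/\ell)$ and $\phi(t/\ell^2,x/\ell)$ solve
a system of the form \eqref{cag} with $\ell=1$ and potential
$\ell^{-2}\mathcal W$. We therefore take $\ell=1$, so that the critical length is
$2\pi$.

Let $\Omega\subset\R^3$ be a bounded domain of class $C^{1,1}$. We write
$Q_t:=(0,t)\times\Omega$, $L:=\dt-\Delta$ and
\[
H:=L^2(\Omega),\qquad V_0:=H^1_0(\Omega),\qquad
W:=\{v\in H^2(\Omega):\partial_nv=0\}.
\]
The open ball with centre $y$ and radius $r$ is $B_r(y)$, and $B_r:=B_r(0)$. The
following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $m\in L^\infty(\Omega)$ and $m\ge0$.
\item[(A2)] $\gamma:=\mathcal W'=\beta+\beta_1$, where $\beta_1\in C^3(\R)$ is
Lipschitz continuous and $\beta$ is the subdifferential of a convex l.s.c.\
function $\widehat\beta:\R\to[0,+\infty]$ with $\widehat\beta(0)=0$. The domain
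$D(\beta)$ is an open interval, on which $\beta$ is single-valued and $C^3$.
\item[(A3)] $\theta_0\in V_0\cap L^\infty(\Omega)$, $\phi_0\in W$ and
$\phi_0(\overline\Omega)\subset D(\beta)$.
\end{itemize}
Both potentials in \eqref{pot} satisfy (A2). We use the following known facts.

\medskip\noindent{\bf The state} (\cite[Sects.~2--4]{CGMR}).
For $u\in L^\infty(Q)$, problem \eqref{cag}, \eqref{bc} has a unique solution
$(\theta_u,\phi_u)$ in the class
\begin{equation}\label{class}
\theta\in H^1(0,T;H)\cap L^2(0,T;H^2(\Omega)\cap V_0),\qquad
\phi\in H^1(0,T;H)\cap L^2(0,T;W).
\end{equation}
If $\|u\|_\infty\le M$, then
\begin{equation}\label{bounds}
\|\theta_u\|_\infty+\|\phi_u\|_{W^{1,\infty}(0,T;H)\cap L^\infty(0,T;W)}\le c_M,
\qquad \phi_u(\overline Q)\subset I_M,
\end{equation}
where $I_M\subset D(\beta)$ is a compact interval. By
\cite[Sect.~8, Cor.~4]{Simon}, these functions $\phi_u$ are equicontinuous on
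$\overline Q$. Moreover, $\phi_{u_n}\to\phi_u$ uniformly if $u_n\to u$ weakly
star in $L^\infty(Q)$. As $\phi_u$ and $L\phi_u$ are bounded, the interior
estimates for the heat equation \cite[Ch.~IV]{LSU} bound $\nabla\phi_u$ in a
H\"older norm on each compact subset of $(0,T]\times\Omega$, uniformly for
$\|u\|_\infty\le M$.

\medskip\noindent{\bf The linear problems} (\cite[Sects.~5--6]{CGMR}).
For $a\in L^\infty(Q)$ and $h,f\in L^2(Q)$, the problems
\begin{gather}
L\Theta+\dt\Phi=h,\qquad L\Phi+a\Phi=\Theta,\qquad\Theta(0)=\Phi(0)=0,
\label{lin}\\
-\dt p-\Delta p=q,\qquad-\dt q-\Delta q+aq-\dt p=f,\qquad p(T)=q(T)=0
\label{adj}
\end{gather}
have unique solutions $(\Theta,\Phi)$ and $(p,q)$ in the class \eqref{class}, and
\begin{equation}\label{duality}
\int_Qf\,\Phi=\int_Qp\,h .
\end{equation}

\medskip\noindent{\bf The control problem} (\cite[Sect.~2]{CGMR}).
If $g$ is bounded and continuous, $\J$ has a minimizer in $\Uad$. Let also
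$g\in C^1$, let $u^*$ be a minimizer and set $\phi^*:=\phi_{u^*}$. The adjoint
state is the solution of \eqref{adj} with $a=\gamma'(\phi^*)$ and
$f=(g(\phi^*)-\chi_E)g'(\phi^*)$, and
\begin{equation}\label{bang}
u^*=\umin\ \text{ a.e.\ where }mp>0,\qquad
u^*=\umax\ \text{ a.e.\ where }mp<0 .
\end{equation}

\medskip
We now introduce our kernels. Let $K(t,x):=(4\pi t)^{-3/2}e^{-|x|^2/4t}$ for
$t>0$, let $K:=0$ for $t\le0$, and set
\[
K_j:=t^jK,\qquad S(r):=\frac{\sin(r/2)}{r/2},\quad S(0):=1,\qquad
N(t,x):=K_1(t,x)\,S(|x|).
\]
The symbol $*$ denotes convolution in time and space, functions on $Q$ being
extended by zero. We say that two compact sets $X,Y\subset\Omega$ \emph{see each
other} if every segment with one end in $X$ and the other in $Y$ lies in
$\Omega$. This always holds if $\Omega$ is convex.

\begin{theorem}\label{Response}
Let $X$ and $Y$ see each other and let $M>0$. There is a constant $C_1$ with the
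following property. If $\|u_1\|_\infty,\|u_2\|_\infty\le M$ and $h:=m(u_1-u_2)$
vanishes outside $(0,T)\times Y$, then
\begin{equation}\label{response}
|\phi_{u_1}-\phi_{u_2}-N*h|\le C_1\,K_2*|h|\qquad\text{in }[0,T]\times X .
\end{equation}
\end{theorem}

The error has the same Gaussian factor as the main term and one more power of
time. For this reason the time $T_0$ in the next statement does not depend on
the shape of $h$.

\begin{corollary}\label{Comparison}
Assume in addition that $\varsigma S(|x-y|)>0$ for all $x\in X$ and $y\in Y$,
with $\varsigma\in\{-1,1\}$ fixed. There are $T_0\in(0,T]$ and $C_2>0$ such that,
for all controls as above with $u_1\ge u_2$,
\begin{equation}\label{comparison}
C_2^{-1}\,K_1*h\le\varsigma\,(\phi_{u_1}-\phi_{u_2})\le C_2\,K_1*h
\qquad\text{in }[0,T_0]\times X .
\end{equation}
\end{corollary}

One has $\varsigma=1$ for distances in $[0,2\pi)$ and $\varsigma=-1$ for distances
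in $(2\pi,4\pi)$. Hence the range $2\pi$ of this comparison principle cannot be
enlarged. The same length appears in a property that needs no restriction on the
time.

\begin{theorem}\label{Hidden}
$i)$ Let $Y\subset\Omega$ be a compact set containing no ball of radius $2\pi$.
If $u_1\ge u_2$ are bounded and $\phi_{u_1}=\phi_{u_2}$ in
$(0,T)\times(\Omega\setminus Y)$, then $mu_1=mu_2$.

$ii)$ Let $B$ be an open ball of radius $R>2\pi$ with $\overline B\subset\Omega$
and $m\ge m_0>0$ a.e.\ in $B$. Let $0<t_0<t_1<T$, let $Y\subset B$ be compact, and
set $\mathcal C:=(t_0,T)\times B$. For every $\overline u\in L^\infty(Q)$ and
$\delta>0$ there is $\delta'>0$ such that, whenever
$|v|\le\delta'\chi_{(t_1,T)\times Y}$, some $w$ satisfies
\begin{gather*}
0<w\le\delta\ \text{ a.e.\ in }\mathcal C,\qquad
w=0\ \text{ in }Q\setminus\mathcal C,\\
(\theta_{\overline u+w},\phi_{\overline u+w})
=(\theta_{\overline u+v},\phi_{\overline u+v})\ \text{ in }Q\setminus\mathcal C .
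\end{gather*}
\end{theorem}

For $v=0$, part $ii)$ gives a heating that cannot be detected from outside. For
$v\le0$, it gives a heating that acts outside as a cooling. The strong maximum
principle excludes both for a scalar semilinear heat equation.

Our next result makes \eqref{bang} explicit near the final time.

\begin{theorem}\label{Layers}
Let $g\in C^1(\R)$ be bounded, and let $u^*$ be a minimizer of $\J$ with adjoint
state $(p,q)$.

$i)$ Let $B$ be a ball of radius $R>2\pi$ with $\overline B\subset\Omega$, and let
$t_0\in(0,T)$. If $g'(\phi^*)=0$ in $\mathcal C:=(t_0,T)\times B$, then either
$p=0$ a.e.\ in $\mathcal C$, or $p$ takes both signs on subsets of $\mathcal C$
of positive measure.

$ii)$ Let $\Omega$ be convex. Assume that, for some $\eps'>\eps$,
\begin{equation}\label{hpg}
g(\eps)=1,\qquad g'<0\ \text{ in }(\eps,\eps'),\qquad
g=0\ \text{ in }[\eps',+\infty).
\end{equation}
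Assume that $I:=\{x\in\overline\Omega:\phi^*(T,x)\le\eps'\}$ is nonempty, is
contained in $\Omega$, and is the closure of $\{\phi^*(T,\cdot)<\eps'\}$. Assume
also that $\chi_E$ equals a constant $\chi_0\in\{0,1\}$ a.e.\ near
$\{T\}\times\partial I$. Set $d:=\dist(\cdot,I)$. Then, for every compact
$Y\subset\Omega$ on which $\sin(d/2)$ does not vanish, there is $t_1<T$ such that
\begin{equation}\label{layers}
\sign p(t,y)=(2\chi_0-1)\,\sign\sin\frac{d(y)}2
\qquad\text{for a.a.\ }(t,y)\in(t_1,T)\times Y .
\end{equation}
\end{theorem}

By \eqref{bang} and \eqref{layers}, where $m>0$ the control $u^*$ ends by taking
its two bounds alternately in the layers $2k\pi<d<2(k+1)\pi$, $k=0,1,\dots$.
Functions satisfying \eqref{hpg} are admitted in \cite{CGMR}, although
\eqref{glambda} is not one of them.

\begin{remark}
The hypotheses on $I$ and $E$ can be guaranteed by the data. Let
$\phi_0\in C^2(\overline\Omega)$ with $\phi_0>\eps'$ on $\Gamma$. Suppose that the
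level set $\{\phi_0=\eps'\}$ is nonempty and contains no critical point of
$\phi_0$, and let $E=(0,T)\times E_0$ with $\chi_{E_0}$ constant near it. Extend
$\phi_u-\phi_0$ by zero to negative times. Since $L(\phi_u-\phi_0)$ is bounded,
the interior estimates hold up to $t=0$. Thus $\phi_u(t)\to\phi_0$ in
$C^0(\overline\Omega)$ and in $C^1_{\rm loc}(\Omega)$ as $t\to0$, uniformly for
$\|u\|_\infty\le M$. For small $T$, the hypotheses then hold for all such
controls.

In particular, let $R<2\pi$ and let $\{\phi_0\le\eps'\}$ be a spherical shell
centred at the origin with inner radius in $(R,2\pi)$. For small $T$ we have
$0<d<2\pi$ on $\overline B_R$. Hence $g'(\phi^*)=0$ and $p$ has a strict constant
sign in some cylinder $(t_1,T)\times B_R$. So the constant $2\pi$ in part $i)$ is
optimal.
\end{remark}

Finally, we describe the example. Let $\gamma(r_*)=0$ and $0<\eps<r_*$; for the
potentials \eqref{pot}, $r_*$ is the positive well. Let $R\ne2\pi$,
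$\overline B_R\subset\Omega$, $M>0$ and
$0<2r_0<\min\{1,R,|R-2\pi|\}$. Take a smooth $\phi_0$ such that
\[
\phi_0=\eps\ \text{ in }\overline B_{r_0},\qquad
\eps<\phi_0\le r_*\ \text{ outside }\overline B_{r_0},\qquad
\phi_0=r_*\ \text{ outside }B_{2r_0},
\]
and, for $\tau\in(0,T)$, set
\begin{equation}\label{data}
\begin{gathered}
\theta_0:=-\Delta\phi_0+\gamma(\phi_0),\qquad
\umin:=-\Delta\theta_0,\qquad\umax:=\umin+M,\\
m:=\chi_{B_R},\qquad E:=(\tau,T)\times B_{r_0}.
\end{gathered}
\end{equation}
By a \emph{smoothing} we mean a sequence of even continuous functions
$g_n:\R\to[0,1]$, nonincreasing on $[0,+\infty)$, that converges pointwise to
$\chi_{[-\eps,\eps]}$. Formula \eqref{glambda} with $\lambda=\lambda_n\to0$ gives
one. We write $\J_n$ for the functional \eqref{J} with $g=g_n$.

\begin{theorem}\label{Gap}
For the data \eqref{data} there is $T_0>0$ such that the following holds for
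every $T\le T_0$, every smoothing and every choice of minimizers $u_n$ of $\J_n$
in $\Uad$.

$i)$ Let $R<2\pi$ and $\tau<T/2$. Then $\umin$ minimizes $\J_0$ and its diffuse
interface contains $E$. However, $\limsup_n\J_n(u_n)<\min\J_0$ and, for all large
$n$,
\[
E_\eps(\phi_{u_n})\cap E=\emptyset,\qquad
\J_0(u_n)\ge\frac{T-\tau}{\tau}\,\min\J_0>0 .
\]

$ii)$ Let $R<2\pi$. There is $\tau_1\in(T/2,T)$, independent of the smoothing,
such that for $T/2<\tau<\tau_1$ the functional $\J_0$ has minimizers, but no weak
star limit point of $\{u_n\}$ is one of them.

$iii)$ Let $R>2\pi$. Then $\lim_n\J_n(u_n)=\inf\J_0=0$ for every $\tau\in(0,T)$.
\end{theorem}

Some flatness of the state is unavoidable in such an example. Indeed, if
$u_n\to u$ weakly star and $\{|\phi_u|=\eps\}$ is a null set, dominated
convergence gives $\J_0(u)=\lim\J_n(u_n)\le\lim\J_n(v)=\J_0(v)$ for all
$v\in\Uad$.

In the proofs, $c$ and $c'$ denote positive constants that may vary from line to
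line. They may depend on the fixed data of the statement and on bounds for the
controls and for $\|a\|_\infty$, but not otherwise on the controls or on $h$.
Further dependences are shown by subscripts.

\section{The state system}\label{STATE}

Here we prove Theorem~\ref{Response} and Corollary~\ref{Comparison}. The
difference of two states solves \eqref{lin} with
\begin{equation}\label{diff}
h=m(u_1-u_2),\qquad
a=\int_0^1\gamma'\bigl(\phi_{u_2}+s(\phi_{u_1}-\phi_{u_2})\bigr)\,ds,
\end{equation}
and $\|a\|_\infty\le c$ by \eqref{bounds}. So it suffices to study \eqref{lin} with
a bounded coefficient. We first compare it with a problem in the whole space.

\begin{lemma}\label{Local}
Let $(\Theta,\Phi)$ solve \eqref{lin}, let $\eta\in C_c^\infty(\Omega)$ satisfy
$\eta h=h$, and let $\nu>1$. Set $\Lambda:=\supp\nabla\eta$, and let
$\Xi(t,x):=t^{-1/2}K(\nu t,x)$ for $t>0$ and $\Xi:=0$ for $t\le0$. Then
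\begin{equation}\label{local}
|\eta\Phi-N*h|\le c\,K_2*|h|+c_{\nu,\eta}\,\Xi*(\chi_\Lambda|\Phi|)
\qquad\text{a.e.\ in }(0,T)\times\R^3 .
\end{equation}
\end{lemma}

\begin{proof}
Set $G:=e^{t/4}N$. Since $S(|x|)$ is the mean of $e^{i\omega\cdot x/2}$ over the
unit vectors $\omega$, the Fourier transform of $G(t,\cdot)$ for $t>0$ is
\[
\frac{te^{t/4}}{4\pi}\int_{|\omega|=1}e^{-t|\xi-\omega/2|^2}\,d\omega
=e^{-t|\xi|^2}\,\frac{\sinh(t|\xi|)}{|\xi|}.
\]
This function is annihilated by $(\dt+|\xi|^2)^2-|\xi|^2$. At $t=0$ it vanishes
and has time derivative $1$. Hence $G$ is a fundamental solution of
$L^2+\Delta$, supported in $\{t\ge0\}$.

We need two bounds on $G$ for $t\le T$. From
$L(Kv)=K(Lv+t^{-1}x\cdot\nabla v)$ and $\Delta S(|x|)=-S(|x|)/4$ we obtain
\begin{equation}\label{LG}
LG=e^{t/4}K\Bigl(\cos\frac{|x|}2+\frac t2\,S(|x|)\Bigr),
\qquad\text{so that}\quad|LG|\le cK .
\end{equation}
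Next, $S(|x|)$ is smooth with bounded derivatives. The usual bounds for the
derivatives of a Gaussian therefore give
\begin{equation}\label{DG}
|\dt^j\partial_x^\alpha G|\le c_\nu\,\Xi\qquad\text{if }2j+|\alpha|\le3 .
\end{equation}
Both formulas hold for the distributional derivatives. Indeed, only one time
derivative occurs and $G(t,\cdot)\to0$ in $W^{1,1}(\R^3)$ as $t\to0$, so no term
concentrated at $t=0$ appears.

Extend $\Theta$ and $\Phi$ by zero to negative times. Eliminating $\Theta$ and
writing $\dt=L+\Delta$, we find
\[
(L^2+\Delta)\Phi=h-L\bigl((1+a)\Phi\bigr)
\]
in the sense of distributions in $(-\infty,T)\times\Omega$. We multiply by
$\eta$ and move $\eta$ inside the derivatives, using identities such as
$\eta Lv=L(\eta v)+2\operatorname{div}(v\nabla\eta)-v\Delta\eta$. This yields
\[
(L^2+\Delta)(\eta\Phi)=h-L\bigl((1+a)\eta\Phi\bigr)
+\sum_{2j+|\alpha|\le3}\dt^j\partial_x^\alpha(b_{j\alpha}\Phi)
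\quad\text{in }(-\infty,T)\times\R^3,
\]
where $|b_{j\alpha}|\le c_\eta\chi_\Lambda$. No derivative of $a$ enters the
coefficients $b_{j\alpha}$.

Now convolve with $G$ and set $Z:=\eta\Phi-G*h$. The semigroup property gives
$K*K_j=K_{j+1}/(j+1)$. Since $|G|\le cK_1$, \eqref{LG} and \eqref{DG} imply
\[
|Z|\le cK*|Z|+F,\qquad
F:=c\,K_2*|h|+c_{\nu,\eta}\,\Xi*(\chi_\Lambda|\Phi|).
\]
The $n$-fold convolution power of $K$ is $K_{n-1}/(n-1)!$. Hence, when we iterate
this inequality, the term containing $Z$ tends to zero in
$L^1((0,T)\times\R^3)$, and we get $|Z|\le F+cK*F$.

For $t\le T$ we have $K*K_2\le cK_2$. Also $K(t,x)\le\nu^{3/2}K(\nu t,x)$, so that
$K*\Xi\le2\nu^{3/2}\,t\,\Xi$. Thus $|Z|$ is bounded by the right-hand side of
\eqref{local}. Since $|G-N|\le cK_2$, the lemma follows.
\end{proof}

The last term in \eqref{local} accounts for the boundary. We now show that it
can be absorbed in the preceding one.

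\begin{proposition}\label{Linear}
Let $X$ and $Y$ see each other. If $h$ vanishes outside $(0,T)\times Y$, the
solution of \eqref{lin} satisfies
\begin{equation}\label{linest}
|\Phi-N*h|\le c\,K_2*|h|\qquad\text{a.e.\ in }(0,T)\times X .
\end{equation}
If $f$ vanishes outside $(0,T)\times X$, the solution of \eqref{adj} satisfies
\begin{equation}\label{adjest}
\Bigl|p(s,y)-\int_QN(t-s,x-y)f(t,x)\,dx\,dt\Bigr|
\le c\int_QK_2(t-s,x-y)\,|f(t,x)|\,dx\,dt
\end{equation}
for a.a.\ $(s,y)\in(0,T)\times Y$.
\end{proposition}

\begin{proof}
No point of $\Gamma$ lies on a segment from $X$ to $Y$. By compactness, there are
$d_0,d_1>0$ such that
\begin{equation}\label{detour}
|x-z|+|z-y|\ge|x-y|+2d_0\qquad
\text{if }x\in X,\ y\in Y,\ \dist(z,\Gamma)\le d_1 .
\end{equation}
By the triangle inequality, such points $z$ have distance at least $d_0$ from
$X\cup Y$. Choose $\eta\in C_c^\infty(\Omega)$ equal to $1$ where
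$\dist(\cdot,\Gamma)\ge d_1$. Then $\eta=1$ on $X\cup Y$, and \eqref{detour} holds
for $z\in\Lambda$. Choose $\nu>1$ such that
\begin{equation}\label{nu}
\nu^{-2}(r^2+4d_0^2)\ge r^2+d_0^2\qquad
\text{for }0\le r\le\operatorname{diam}\Omega .
\end{equation}

Fix $(t,x)\in(0,T]\times X$; the constants below do not depend on this point. Let
$(p,q)$ solve \eqref{adj} with final time $t$ and with the bounded source
\[
f(s,y):=\Xi(t-s,x-y)\,\chi_\Lambda(y)\,\sign\Phi(s,y).
\]
By \eqref{duality},
\begin{equation}\label{bdry}
\bigl(\Xi*(\chi_\Lambda|\Phi|)\bigr)(t,x)=\int_{Q_t}p\,h .
\end{equation}
To estimate $p$, we regard all functions as functions of $\sigma:=t-s$. Then
\[
\ds p-\Delta p=q,\qquad\ds q-\Delta q+aq+\ds p=f,\qquad
p=q=0\ \text{ at }\sigma=0 .
\]
For $\delta>0$, set
\[
\rho(y):=\min_{z\in\Lambda}\bigl(|x-z|+|z-y|\bigr),\qquad
\psi(\sigma,y):=\frac{\rho(y)^2}{4\nu^2(\sigma+\delta)} .
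\]
Since $\rho$ is $1$-Lipschitz, $\ds\psi+|\nabla\psi|^2\le0$. For $y\in\Lambda$ we
have $\rho(y)=|x-y|\ge d_0$, whence
\[
e^\psi|f|\le c\,\sigma^{-2}
\exp\bigl(-(\nu^{-1}-\nu^{-2})\,d_0^2/4\sigma\bigr)\le c .
\]
We test the two equations by $e^{2\psi}\ds p$ and $e^{2\psi}q$, respectively, and
add. The first test is justified in the class \eqref{class} by regularization in
time. The two terms $e^{2\psi}q\,\ds p$ cancel, and we are left with
\begin{align*}
&\frac12\frac d{d\sigma}\int_\Omega e^{2\psi}\bigl(|\nabla p|^2+q^2\bigr)
+\int_\Omega e^{2\psi}\bigl\{|\ds p|^2+2\,\ds p\,\nabla\psi\cdot\nabla p
-\ds\psi\,|\nabla p|^2\bigr\}\\
&\qquad+\int_\Omega e^{2\psi}\bigl\{|\nabla q|^2+2q\,\nabla\psi\cdot\nabla q
-\ds\psi\,q^2\bigr\}
=\int_\Omega e^{2\psi}(fq-aq^2).
\end{align*}
Both expressions in braces are nonnegative, because
$-\ds\psi\ge|\nabla\psi|^2$. The Gronwall lemma gives
$\|(e^\psi q)(\sigma)\|_H\le c$ uniformly in $\delta$. By monotone convergence
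this also holds for $\delta=0$, which we take from now on.

Since $p$ vanishes on $\Gamma$, the maximum principle for the heat equation gives
$|p|\le K*|q|$. For $0<\sigma'<\sigma$, the inequality
$\rho(y)\le\rho(z)+|y-z|$ and the Cauchy--Schwarz inequality yield
\[
\psi(\sigma,y)\le\psi(\sigma',z)+\frac{|y-z|^2}{4\nu^2(\sigma-\sigma')}.
\]
The norm of $K(\sigma,\cdot)\,e^{|\cdot|^2/4\nu^2\sigma}$ in $L^2(\R^3)$ is
$c\,\sigma^{-3/4}$. Therefore
\[
e^{\psi(\sigma,y)}|p(\sigma,y)|
\le c\int_0^\sigma(\sigma-\sigma')^{-3/4}\,\|(e^\psi q)(\sigma')\|_H\,d\sigma'\le c .
\]
For $y\in Y$, \eqref{detour} and \eqref{nu} now give
\[
|p(\sigma,y)|\le c\,e^{-d_0^2/4\sigma}e^{-|x-y|^2/4\sigma}\le c\,K_2(\sigma,x-y).
\]
We insert this in \eqref{bdry} and then in \eqref{local}, and obtain
\eqref{linest}.

Finally, let $f$ be any source vanishing outside $(0,T)\times X$, with solution
$(p,q)$ of \eqref{adj}. By \eqref{duality} and \eqref{linest},
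\[
\Bigl|\int_Qp\,h-\int_Qf\,(N*h)\Bigr|\le c\int_Q|f|\,(K_2*|h|)
\]
for every $h\in L^2(Q)$ vanishing outside $(0,T)\times Y$. Fubini's theorem and
the arbitrariness of $h$ give \eqref{adjest}.
\end{proof}

Theorem~\ref{Response} follows from \eqref{diff} and \eqref{linest}. The estimate
holds at every point of $[0,T]\times X$: both sides of \eqref{response} are
continuous, and we may apply \eqref{linest} to a small closed neighbourhood of
$X$, which still sees $Y$.

For Corollary~\ref{Comparison}, let $2c_0>0$ be the minimum of
$\varsigma S(|x-y|)$ on $X\times Y$ and set $T_0:=\min\{T,c_0/C_1\}$. For
$t\le T_0$ we have $C_1K_2\le c_0K_1$. As $h\ge0$ and $|S|\le1$, \eqref{response}
gives $c_0K_1*h\le\varsigma(\phi_{u_1}-\phi_{u_2})\le(1+c_0)K_1*h$.\qed

\section{The control-to-state mapping}\label{MAP}

This section contains the proof of Theorem~\ref{Hidden}, starting with
part~$i)$. Let $(\Theta,\Phi)$ be the difference of the two states and
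$h:=m(u_1-u_2)\ge0$. Since $\Phi$ vanishes outside $Y$, so do $\Theta$ and $h$, by
\eqref{lin}. We apply Lemma~\ref{Local} with $\eta=1$ near $Y$. Then
$\chi_\Lambda\Phi=0$, and integration of \eqref{local} over $\R^3\setminus Y$ gives
\begin{equation}\label{flux}
\int_0^t\!\!\int_Y(t-s)\,k(t-s,y)\,h(s,y)\,dy\,ds\le0
\qquad\text{for a.a.\ }t\in(0,T),
\end{equation}
where, with a fixed constant $C_3$,
\[
k(\sigma,y):=\int_{\R^3\setminus Y}K(\sigma,x-y)\bigl(S(|x-y|)-C_3\sigma\bigr)\,dx .
\]
By compactness, $Y$ contains no ball of some radius $r_1<2\pi$. The function
$y\mapsto|B_{r_1}(y)\setminus Y|$ is then continuous and positive, so it has a
positive minimum $c_1$ on $Y$. Fix $r_2\in(r_1,2\pi)$, and recall that $S$
decreases on $[0,2\pi]$. If $C_3\sigma\le S(r_2)/2$, then for $y\in Y$
\[
k(\sigma,y)\ge\frac{c_1S(r_2)}2\,(4\pi\sigma)^{-3/2}e^{-r_1^2/4\sigma}
-2\int_{|z|>r_2}K(\sigma,z)\,dz .
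\]
The last integral is $O(\sigma^{-1/2}e^{-r_2^2/4\sigma})$. Hence $k>0$ on
$(0,\sigma_0]\times Y$ for some $\sigma_0>0$. By \eqref{flux}, if $h$ vanishes up
to a time $t'\ge0$, it vanishes up to $\min\{t'+\sigma_0,T\}$. After finitely many
steps we get $h=0$.\qed

\medskip
Part~$ii)$ rests on an explicit construction. We write
\[
P:=L^2+\dt,\qquad[\Psi]:=|L\Psi|+|\nabla\Psi|+|\Psi| .
\]

\begin{lemma}\label{Barrier}
For every $R>2\pi$ and $A>0$ there is $\Psi\in C^\infty((-\infty,T]\times\R^3)$,
vanishing outside $(0,T]\times B_R$, such that
\[
P\Psi\ge A[\Psi]\ \text{ everywhere},\qquad P\Psi>0\ \text{ in }(0,T]\times B_R .
\]
\end{lemma}

\begin{proof}
We first construct a radial profile. Fix $R_1\in(2\pi,R)$ and
$0<\delta<\min\{1,R_1-2\pi\}$. Let $\mu_1\ge0$ be a nonzero function in
$C_c^\infty(2\pi-\delta,2\pi)$ and let $\mu_2(s):=\mu_1(4\pi-s)$. For
$M_1,M_2>0$, set
\[
\mu(s):=\bigl((R_1-s)^+\bigr)^3+M_1\mu_1(s)+M_2\mu_2(s),\qquad
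F(r):=\frac12\int_r^\infty\sin\frac{s-r}2\,\mu(s)\,ds .
\]
Then $F\in C^4([0,\infty))$, $F=0$ on $[R_1,\infty)$, and $4F''+F=\mu$. Moreover,
\[
F(0)=\frac12\int_0^\infty\sin\frac s2\,\mu(s)\,ds,\qquad
F'(0)=-\frac14\int_0^\infty\cos\frac s2\,\mu(s)\,ds .
\]
The integrals of $\mu_1$ and $\mu_2$ against $\sin(s/2)$ are nonzero and opposite.
Their integrals against $\cos(s/2)$ are equal and negative. By fixing $M_1-M_2$
and then taking $M_1$ and $M_2$ large, we achieve
\[
F(0)=0,\qquad F'(0)>0 .
\]
This is the step that requires $R>2\pi$.

In a left neighbourhood of $R_1$, $F$ is a power series in $R_1-r$ with leading
term $(R_1-r)^5/80$. There $F'''\le0\le F''''$, and $F$, $F'$, $F''$ are $O(\mu)$.
In the rest of $[0,R_1)$, $\mu$ is bounded away from zero. Consequently,
\begin{equation}\label{profile}
\frac{|F|}r+|F|+|F'|+|F''|\le c\mu,\qquad F'''\le c\mu,\qquad F''''\ge-c\mu
\qquad\text{for }r>0 .
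\end{equation}

Next, for a large parameter $k\ge2\sqrt T$, for $r\ge0$ and $0<t\le T$, set
\[
\zeta(t,r):=t^{-1/2}e^{-(r+k)^2/4t},\qquad
\omega(t,r):=\frac{r+k}{2t}\ge\frac k{2T},\qquad U:=\zeta F .
\]
Extended by zero to $t\le0$, the function $\zeta$ is smooth. It satisfies
$\partial_r\zeta=-\omega\zeta$ and
\[
\dt\zeta=\partial_r^2\zeta=\Bigl(\omega^2-\frac1{2t}\Bigr)\zeta
\ge\frac{\omega^2}2\,\zeta .
\]
With $L_1:=\dt-\partial_r^2$, a direct computation and \eqref{profile} give
\begin{align}
L_1U&=\zeta\,(2\omega F'-F''),\label{LU}\\
L_1^2U+\dt U&=\partial_r^2\zeta\,(4F''+F)+4\,\partial_r\zeta\,F'''+\zeta F''''
\ge\zeta\mu\Bigl(\frac{\omega^2}2-c\omega-c\Bigr).\label{PU}
\end{align}

Let $\Psi_0(t,x):=U(t,r)/r$ with $r=|x|$. For $v\in C^2([0,\infty))$ one has
$\Delta(v/r)=v''/r-4\pi v(0)\delta_0$ in $\mathcal D'(\R^3)$, where $\delta_0$ is
the Dirac mass. Since $U(t,0)=0$, it follows that
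\[
L\Psi_0=\frac{L_1U}r,\qquad
P\Psi_0=\frac{L_1^2U+\dt U}r+4\pi\,(L_1U)(t,0)\,\delta_0 .
\]
By \eqref{LU} and $F'(0)>0$, the coefficient of $\delta_0$ is nonnegative for large
$k$. By \eqref{profile}, \eqref{LU} and
$|\nabla\Psi_0|\le|\partial_rU|/r+|U|/r^2$, we have
$[\Psi_0]\le c(\omega+1)\zeta\mu/r$. Comparing with \eqref{PU}, we see that for
large $k$
\[
P\Psi_0\ge A[\Psi_0]+\frac{\zeta\mu}r
\]
as measures on $\R^3$, for every $t\le T$.

Finally, let $\varrho\in C_c^\infty(\R^3)$ be positive in $B_{R-R_1}$ and zero
elsewhere, and let $\Psi$ be the convolution in space of $\Psi_0$ with $\varrho$.
It is smooth and has the required support. The quantity $[\Psi]$ does not exceed
the convolution of $[\Psi_0]$ with $\varrho$, and the convolution of $\zeta\mu/r$
with $\varrho$ is positive in $(0,T]\times B_R$. This proves both inequalities.
\end{proof}

We can now prove Theorem~\ref{Hidden}~$ii)$. Let $\|v\|_\infty\le1$ and let
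$(\theta,\phi)$ be the state corresponding to $\overline u+v$. Uniformly in $v$,
the values of $\phi$ lie in a compact subinterval of $D(\beta)$, and $L\phi$ and
$\nabla\phi$ are bounded in $\mathcal C$. We have $\gamma\in C^3$ and
\[
L\gamma(\phi)=\gamma'(\phi)L\phi-\gamma''(\phi)|\nabla\phi|^2 .
\]
Writing the same formula for $\phi+\Psi$ and subtracting, we find
$A,\delta_1>0$, independent of $v$, such that
\begin{equation}\label{nonlin}
\bigl|L\bigl(\gamma(\phi+\Psi)-\gamma(\phi)\bigr)\bigr|\le\frac A2\,[\Psi]
\end{equation}
for every smooth $\Psi$ that is supported in $\overline{\mathcal C}$ and satisfies
$|\Psi|+|\nabla\Psi|\le\delta_1$.

Take the function given by Lemma~\ref{Barrier} for this $A$, and translate it to
the time $t_0$ and to the centre of $B$. After multiplication by a small positive
constant, it satisfies $|\Psi|+|\nabla\Psi|\le\delta_1$ and $3P\Psi\le m_0\delta$.
The pair
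\[
\widetilde\phi:=\phi+\Psi,\qquad
\widetilde\theta:=\theta+L\Psi+\gamma(\phi+\Psi)-\gamma(\phi)
\]
belongs to the class \eqref{class} and coincides with $(\theta,\phi)$ in
$Q\setminus\mathcal C$. It solves \eqref{cag}, \eqref{bc} with the source
$m(\overline u+v)+h$, where
\[
h:=P\Psi+L\bigl(\gamma(\phi+\Psi)-\gamma(\phi)\bigr).
\]
By \eqref{nonlin}, $\frac12P\Psi\le h\le\frac32P\Psi$. Now set
\[
\delta':=\min\Bigl\{1,\ \frac\delta2,\
\frac1{4\|m\|_\infty}\min_{[t_1,T]\times Y}P\Psi\Bigr\}>0 .
\]
Given $v$ as in the statement, let $w:=v+h/m$ in $\mathcal C$ and $w:=0$ elsewhere.
Then $0<w\le\delta$ a.e.\ in $\mathcal C$. By uniqueness,
$(\widetilde\theta,\widetilde\phi)$ is the state corresponding to
$\overline u+w$.\qed

\section{Structure of the optimal controls}\label{OPT}

We turn to Theorem~\ref{Layers}. Throughout this section $a=\gamma'(\phi^*)$ and
$f=(g(\phi^*)-\chi_E)g'(\phi^*)$. Both functions are bounded.

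For part~$i)$, observe that $\nabla a$ and
$La=\gamma''(\phi^*)L\phi^*-\gamma'''(\phi^*)|\nabla\phi^*|^2$ are bounded in
$\mathcal C$. Hence there is $A$ such that
\[
|L(a\Psi)|=|aL\Psi-2\nabla a\cdot\nabla\Psi+\Psi La|\le\frac A2\,[\Psi]
\]
for all smooth $\Psi$ supported in $\overline{\mathcal C}$. Take $\Psi$ from
Lemma~\ref{Barrier}, translated as before. The pair $(L\Psi+a\Psi,\Psi)$ solves
\eqref{lin} with $h=P\Psi+L(a\Psi)$, which is positive a.e.\ in $\mathcal C$ and
zero elsewhere. As $f=0$ in $\mathcal C$, \eqref{duality} gives
$\int_{\mathcal C}ph=0$. The stated alternative follows.

For part~$ii)$, by compactness it is enough to prove \eqref{layers} for the points
$y\in Y$ near a fixed $y_0\in Y$. Set $d_0:=d(y_0)>0$ and
$\varsigma:=(2\chi_0-1)\sign S(d_0)$. As $\delta\downarrow0$, the compact sets
\[
Z_\delta:=\bigl\{(t,x)\in[T-\delta,T]\times\overline\Omega:\
\phi^*(t,x)\le\eps',\ |x-y_0|\le d_0+\delta\bigr\}
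\]
decrease to $\{T\}\times\{x\in I:|x-y_0|=d_0\}$. This set is contained in
$\{T\}\times\partial I$, where $\phi^*=\eps'$. We can therefore fix $\delta>0$ such
that, a.e.\ in $Z_\delta$ and for $|y-y_0|\le\delta/4$,
\[
\phi^*>\eps,\qquad\chi_E=\chi_0,\qquad\frac{S(|x-y|)}{S(d_0)}\ge\frac12 .
\]
By \eqref{hpg} we then have $(2\chi_0-1)f\ge0$ a.e.\ in $Z_\delta$, so that
\begin{equation}\label{goodsign}
\varsigma\,S(|x-y|)\,f(t,x)\ge\tfrac12|S(d_0)|\,|f(t,x)|
\qquad\text{for a.a.\ }(t,x)\in Z_\delta .
\end{equation}

The function $f$ vanishes where $\phi^*\ge\eps'$, and $I\subset\Omega$. After
reducing $\delta$, we may assume that $f(t,\cdot)$ vanishes outside a fixed
compact set $X\subset\Omega$ for $t\ge T-\delta$. The values of $p$ for
$s>T-\delta$ depend only on the values of $f$ at those times. Since $\Omega$ is
convex, \eqref{adjest} applies to them.

The set $I$ is the closure of $\{\phi^*(T,\cdot)<\eps'\}$. Hence there are a closed
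ball $B'\subset\Omega\cap B_{d_0+\delta/4}(y_0)$ and $\delta'\in(0,\delta)$ such
that $\eps<\phi^*<\eps'$ in $[T-\delta',T]\times B'$. This cylinder lies in
$Z_\delta$, and $|f|\ge c'$ a.e.\ in it.

Let $|y-y_0|\le\delta/4$. The points of $B'$ satisfy $|x-y|\le d_0+\delta/2$. The
points $(t,x)\notin Z_\delta$ with $t>T-\delta$ and $f(t,x)\ne0$ satisfy
$|x-y|\ge d_0+3\delta/4$. If $T-s$ is small, \eqref{goodsign} shows that on
$Z_\delta$ the integrand on the right of \eqref{adjest}, with its constant, is at
most half the modulus of the integrand on the left. Splitting the integrals
between $Z_\delta$ and its complement, we obtain
\[
\varsigma\,p(s,y)\ge\int_0^{T-s}\sigma^{-1/2}
\Bigl(c'e^{-(d_0+\delta/2)^2/4\sigma}-c\,e^{-(d_0+3\delta/4)^2/4\sigma}\Bigr)\,d\sigma
\]
for a.a.\ such $(s,y)$ with $y\in Y$. The right-hand side does not depend on $y$
and is positive for small $T-s$. As $\sin(d/2)$ has the sign of $S(d_0)$ near
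$y_0$, this proves \eqref{layers}.\qed

\section{Approximation of the cost functional}\label{COST}

It remains to prove Theorem~\ref{Gap}. The functions $\theta_0$ and $\umin$ in
\eqref{data} are supported in $\overline B_{2r_0}\subset B_R$. Hence the state
corresponding to $\umin$ is the stationary pair $(\theta_0,\phi_0)$. We take the
constants of the previous results for the final time $1$; by restriction, they
are valid for all $T\le1$. Any two compact subsets of $\overline B_R$ see each
other.

\medskip\noindent{\bf The original problem for $R<2\pi$.}
Since $R+2r_0<2\pi$, Corollary~\ref{Comparison} applies with
$X=\overline B_{2r_0}$, $Y=\overline B_R$ and $\varsigma=1$. For $T\le T_0$ and
$u\in\Uad$ we get
\begin{equation}\label{twosided}
C_2^{-1}K_1*h\le\phi_u-\phi_0\le C_2K_1*h\quad\text{in }[0,T]\times X,
\qquad h:=m(u-\umin)\ge0 .
\end{equation}
Outside $X$ we have $\phi_0=r_*$. By equicontinuity we may reduce $T_0$ so that
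$\phi_u\ge(\eps+r_*)/2$ there, for all $u\in\Uad$. Thus
\begin{equation}\label{outside}
\phi_u\ge\min\{\phi_0,(\eps+r_*)/2\}>\eps
\qquad\text{in }[0,T]\times(\Omega\setminus\overline B_{r_0}).
\end{equation}

Let $t_u$ be the largest $t\in[0,T]$ such that $h=0$ a.e.\ in $Q_t$. By
\eqref{twosided}, in $\overline B_{r_0}$ we have $\phi_u=\eps$ for $t\le t_u$ and
$\phi_u>\eps$ for $t>t_u$. With $b:=|B_{r_0}|/2$, it follows that
\begin{equation}\label{explicit}
E_\eps(\phi_u)=Q\cap\bigl((0,t_u]\times\overline B_{r_0}\bigr),\qquad
\J_0(u)=b\,\bigl(T-|t_u-\tau|\bigr).
\end{equation}
If $\tau<T/2$, then $\min\J_0=b\tau$, attained exactly when $t_u=T$. If
$\tau>T/2$, then $\min\J_0=b(T-\tau)$, attained exactly when $t_u=0$.

\medskip\noindent{\bf The smoothed problems for $R<2\pi$.}
Fix $\tau_0\in(0,T/2]$. We claim that there is $\kappa_0>0$ such that, for every
$\tau\in[\tau_0,T)$ and every smoothing,
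\begin{equation}\label{gain}
\limsup_n\J_n(u_n)\le b\tau-\kappa_0 .
\end{equation}
To prove this, we use a short heat pulse. For $0<r<r_0$ with $3r^2\le\tau_0$, set
\[
h_0:=\chi_{(0,r^2)\times B_r},\qquad D:=(2r^2,3r^2)\times B_r .
\]
Since $K_1=(4\pi)^{-3/2}t^{-1/2}e^{-|x|^2/4t}$, we have, with absolute constants,
\[
K_1*h_0\ge c'r^4\ \text{ in }D,\qquad
K_1*h_0\le c\,\tau_0^{-1/2}r^5\ \text{ for }t\ge\tau_0 .
\]
Fix $r$ so small that $k:=c'r^4/C_2\ge C_2\,c\,\tau_0^{-1/2}r^5$. For
$0\le s\le M$, the control $v_s:=\umin+sh_0$ is admissible, and \eqref{twosided}
gives
\[
\phi_{v_s}\ge\eps+sk\ \text{ in }D,\qquad
\eps\le\phi_{v_s}\le\eps+sk\ \text{ in }E .
\]

Let $\alpha:=|D|/(2bT)\in(0,1)$. Since $g_n(\eps)\to1$ and $g_n(\eps+Mk)\to0$, for
large $n$ there is $s_n\in(0,M)$ with $g_n(\eps+s_nk)=1-\alpha$. For the control
$v_{s_n}$, monotonicity yields $g_n(\phi)\le1-\alpha$ in $D$ and
$g_n(\phi)\ge1-\alpha$ in $E$. The contribution of
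$\Omega\setminus\overline B_{r_0}$ to the cost tends to zero, by \eqref{outside}
and dominated convergence. As $D\subset(0,\tau)\times B_{r_0}$ and
$|D|+|E|\le2bT$, we obtain
\begin{align*}
2\J_n(v_{s_n})&\le2b\tau-|D|+(1-\alpha)^2|D|+\alpha^2|E|+o(1)\\
&\le2b\tau-\alpha|D|+o(1).
\end{align*}
This proves \eqref{gain} with $\kappa_0:=\alpha|D|/2$.

\medskip\noindent{\bf Proof of $i)$.}
By \eqref{explicit}, $\umin$ minimizes $\J_0$ and its interface contains $E$. With
$\tau_0=\tau$, \eqref{gain} is the asserted gap. If $t_u\ge\tau$, then
$\J_n(u)\ge b\tau\,g_n(\eps)^2$, and this lower bound tends to $b\tau$. Hence
\eqref{gain} forces $t_{u_n}<\tau$ for large $n$. By \eqref{explicit}, the
interface of $u_n$ is then disjoint from $E$, and $\J_0(u_n)\ge b(T-\tau)$.

\medskip\noindent{\bf Proof of $ii)$.}
Take $\tau_0=T/2$ and choose $\tau_1\in(T/2,T)$ with $b(2\tau_1-T)\le\kappa_0$. For
$T/2<\tau<\tau_1$, \eqref{gain} gives $\limsup_n\J_n(u_n)<b(T-\tau)$. Suppose that
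a subsequence of $\{u_n\}$ converges weakly star to a minimizer $u$ of $\J_0$.
Then $t_u=0$, so $\phi_u>\eps$ in $E$. Along the subsequence,
$\phi_{u_n}\to\phi_u$ uniformly, and the monotonicity of $g_n$ implies
$g_n(\phi_{u_n})\to0$ at every point of $E$. By Fatou's lemma, the lower limit of
$\J_n(u_n)$ along the subsequence is at least $|E|/2=b(T-\tau)$. This is a
contradiction.

\medskip\noindent{\bf Proof of $iii)$.}
Now $R>2\pi+2r_0$. Let $X:=\overline B_{r_0}$, and let $Y$ be a closed ball of
radius $r_0/4$ whose centre is at distance $2\pi+3r_0/2$ from the origin. Then
$Y\subset B_R$, and all distances from $X$ to $Y$ lie in $(2\pi,4\pi)$. Choose
$T_0$ so that Corollary~\ref{Comparison} applies to the pair $X,X$ with
$\varsigma=1$ and to the pair $X,Y$ with $\varsigma=-1$. For $s,s'\in[0,M]$, let
$\phi^{s,s'}$ be the phase corresponding to
\[
u^{s,s'}:=\umin+s\,\chi_{(\tau,T)\times Y}+s'\chi_{(0,\tau)\times X}\in\Uad .
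\]
Up to the time $\tau$, the state does not depend on $s$. Hence $\phi^{s,s'}>\eps$
in $(0,\tau]\times X$ whenever $s'>0$. For small $s>0$ we have
$-\eps<\phi^{s,0}<\eps$ in $E$: the upper bound comes from \eqref{comparison}, and
the lower one from the uniform convergence $\phi^{s,0}\to\phi_0$. Since
$\phi^{s,s'}\to\phi^{s,0}$ uniformly as $s'\downarrow0$, we infer that
\[
\limsup_{s'\downarrow0}\,2\J_0(u^{s,s'})
\le\bigl|\{(t,x)\in Q:\ x\notin X,\ \phi^{s,0}(t,x)\le\eps\}\bigr| .
\]
The right-hand side tends to zero with $s$, because $\phi_0>\eps$ outside $X$.
Therefore $\inf\J_0=0$. Finally, $\J_n(v)\to\J_0(v)$ for each fixed $v\in\Uad$, so
that $0\le\limsup_n\J_n(u_n)\le\inf\J_0=0$.\qed

\end{document}
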